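# The Price of Ignoring Post-Action Context

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the most that can be gained by observing the post-action context in fixed-confidence best arm identification (BAI). Shahverdikondori, Abouei, Rezaeimoghadam and Kiyavash bound the cost of ignoring a non-separator context by a factor $1+R^2/4$, where $R$ is the range of the conditional means. We show that with $k$ context values, the worst-case factor on hard instances is

$$
(1+o(1))\,\min\Big\{1+\frac{R^2}{4},\ \frac{\pi^2k^2}{2\ln k}\Big\}\qquad(k\to\infty),
$$

uniformly in $R$ and in the number of arms. Their bound is therefore asymptotically sharp up to $R\approx\sqrt2\,\pi k/\sqrt{\ln k}$. Beyond this point the value of the context stops growing, even if the means are unbounded. The lower bound holds for every algorithm that ignores the context, including algorithms that use the exact mixture likelihood. The upper bound rests on a sharp inequality between the means of two Gaussian mixtures and their total variation distance. For a separator context, we show that no bound in terms of $k$ exists.

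## 1 Introduction

In best arm identification, a learner samples the arms of a multi-armed bandit until it can name the best one with error probability at most $\delta$. The optimal expected number of samples grows as $T^*\ln(1/\delta)$, where the characteristic time $T^*$ depends on the instance and on the feedback [GK16].

Shahverdikondori et al. [SARK25] study a model in which each action $X$ produces a *post-action context* $Z$, with a known distribution, and then a Gaussian reward $Y$. The context is a *separator* if the law of $Y$ is determined by $Z$ alone, and a *non-separator* if it may also depend on $X$. They give optimal algorithms for both cases and argue that ignoring $Z$ is sub-optimal. We ask how far this separation can be pushed. To answer, we must understand the best *context-blind* learner, which knows the model but sees only rewards.

**Motivating Example.** Suppose that a trial can pay for an assay that sorts patients into $k$ response classes of known frequencies. If the classes have very different mean outcomes, the outcome has a large variance and the assay looks valuable. But in that case the outcome nearly reveals the class. The assay matters most when the class means are spread over a long range while neighbouring classes remain indistinguishable. With only $k$ classes these requirements conflict, and we find the exact trade-off.

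**Comparison to closely related work.** In the non-separator case, [SARK25, Appendix B.3] attribute the loss to the inflated variance of the reward. Following [RKB+21], they bound it by the sub-Gaussian parameter $1+R^2/4$. They give no lower bound showing that such a loss is unavoidable, and their upper bound diverges with $R$. In the separator case, they give an example with unbounded loss that has three contexts and vanishing context probabilities. The follow-up [ASEK26] treats unknown context distributions, with the context observed. We know of no earlier bound on the non-separator loss that is independent of the means. Appendix A discusses work on Gaussian mixtures and the origins of our tools.

**Contributions.** We prove a lower bound for all context-blind algorithms and every context probability matrix (Theorem 3.1). We give a context-blind algorithm whose multiplicative loss depends only on $k$ (Theorem 3.4). The two match in the worst case, including the constant $\pi^2/2$. They also show that the order $k^2/\ln k$ holds for every matrix whose entries are of order $1/k$ (Theorem 4.1). Finally, we show that the additive term in our upper bound is necessary, and we treat the separator case.

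## 2 Preliminaries and Problem Setup

**Notations.** We write $\gamma$ for the standard Gaussian density and $f_{p,x}(y)=\sum_{j}p_j\gamma(y-x_j)$ for a mixture with weights $p$ and means $x$. KL is the Kullback–Leibler divergence, $d_B$ is its Bernoulli version, and $\mathrm{TV}(f,f')=\frac12\int|f-f'|$. The letter $C$ denotes an absolute constant that may change from line to line.

**The problem.** There are $n\ge2$ arms and $k\ge2$ contexts. Pulling arm $i$ generates $Z\in[k]$ with law $\mathcal A_i$, the $i$-th column of a matrix $\mathcal A$, and then $Y\sim\mathcal N(\mu_{Z,i},1)$. In the non-separator setting, $\mu\in\mathbb R^{k\times n}$ is arbitrary. In the separator setting, its columns are equal. Arm $i$ has reward density $f_i^\mu=f_{\mathcal A_i,\mu_i}$, mean $m_i(\mu)=\mathcal A_i^\top\mu_i$ and gap $\Delta_i=\max_l m_l(\mu)-m_i(\mu)$.

Let $\mathcal I$ be the set of instances $\mu$ with a unique best arm $i^*(\mu)$. Let $\mathrm{Alt}(\mu)\subset\mathcal I$ consist of those whose best arm differs from $i^*(\mu)$. For $R\in(0,\infty]$, let $\mathcal I_R\subset \mathcal I$ consist of those with $\max_j\mu_{j,i}-\min_j\mu_{j,i}\le R$ for all $i$.

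An algorithm with stopping time $\tau_\delta$ is *$\delta$-correct* on a set of instances if, on each of them, it stops with a wrong answer with probability at most $\delta$. The default set is $\mathcal I$. The algorithm is *context-blind* if it never observes $Z$.

When $Z$ is observed, the non-separator characteristic time is given by [SARK25]

$$
T^*_{NS}(\mu)^{-1}=\max_{w}\min_{i\ne i^*}\frac{\Delta_i^2}{2}\,\frac{w_{i^*}w_i}{w_{i^*}+w_i},\tag{1}
$$

where $w$ ranges over probability vectors on $[n]$.

**Definition 2.1.** In the non-separator setting, the *price of ignoring the context*, $\rho_R(\mathcal A)$, is the infimum of the numbers $\rho$ with the following property. There are a constant $B$ and context-blind algorithms, $\delta$-correct on $\mathcal I_R$, such that

$$
\limsup_{\delta\to0}\frac{\mathbb E_\mu[\tau_\delta]}{\ln(1/\delta)}\le\rho\,T^*_{NS}(\mu)+B\qquad\text{for all }\mu\in\mathcal I_R .
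$$

Since $B$ does not depend on $\mu$, the price measures the loss on hard instances. Proposition 4.2 shows why $B$ is needed.

**Summary of Assumptions.** As in [SARK25], the learner knows $\mathcal A$, and $a_{\min}=\min_{j,i}\mathcal A_{j,i}>0$. In the separator setting we also take the columns of $\mathcal A$ to be distinct.

### 2.1 General Lower Bound

A context-blind algorithm faces an ordinary bandit with arms $f_i^\mu$. Lemma 1 of [KCG16] therefore gives the following.

**Proposition 2.2.** Let $\delta<1/2$ and $\mu'\in\mathrm{Alt}(\mu)$. A context-blind algorithm that is $\delta$-correct on $\{\mu,\mu'\}$ satisfies

$$
\mathbb E_\mu[\tau_\delta]\ \ge\ \frac{d_B(\delta,1-\delta)}{\max_i\mathrm{KL}(f_i^\mu,f_i^{\mu'})}.
$$

## 3 Context-Blind Identification

The proofs for this section are in Appendix B.

### 3.1 Lower Bound

Regard $Z\in\{1,\dots,k\}$ as a number, and set

$$
\nu^2=\min_{i\in\{1,2\}}\mathrm{Var}(Z\mid X=i),\qquad\lambda=\ln\frac{k}{a_{\min}},\qquad s_0=\frac{2\pi}{\sqrt{\lambda+\ln\lambda}}.
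$$

Note that $\lambda\ge2\ln k>1$.

**Theorem 3.1 (Context-Blind Lower Bound).** Consider the non-separator setting with any $\mathcal A$ and $R$, and let $s=\min\{s_0,R/k\}$. There are instances $\mu^\Delta\in\mathcal I_R$, with $T^*_{NS}(\mu^\Delta)\to\infty$ as $\Delta\downarrow0$, for which the following holds. For all sufficiently small $\Delta$ and all $\delta<1/2$, every context-blind algorithm that is $\delta$-correct on $\mathcal I_R$ satisfies

$$
\mathbb E_{\mu^\Delta}[\tau_\delta]\ \ge\ \frac{1+s^2\nu^2}{1+C/\sqrt\lambda}\ T^*_{NS}(\mu^\Delta)\,d_B(\delta,1-\delta).
$$

In these instances, the means of each arm form an arithmetic progression with step $s$. Sliding the means along the progression imitates a change in the weights. This makes the knowledge of $\mathcal A$ almost useless to a learner who cannot see $Z$.

### 3.2 Learning Algorithm

Define

$$
V_k=\min_{\Omega>0}\frac{(\pi k+e^{\Omega^2/2})^2}{\Omega^2},\qquad V_{k,u}=\Big(\sqrt{V_k}+\frac{300k}{u}\Big)^2 .
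$$

The choices $\Omega^2=2\ln k$ and $\Omega^2=2\ln(k/\ln k)$ give, respectively,

$$
V_k\le\frac{(\pi+1)^2k^2}{2\ln k}\qquad\text{and}\qquad V_k\le(1+o(1))\frac{\pi^2k^2}{2\ln k}.\tag{2}
$$

The *resolution* $\sigma(p)$ of a probability vector $p$ is the smallest positive difference between two of its subset sums. Put $\sigma(\mathcal A)=\min_i\sigma(\mathcal A_i)$. The following inequality is our main tool. It assumes neither boundedness nor separation of the means.

**Theorem 3.2 (Mean versus Total Variation).** Let $p$ be a probability vector on $[k]$, let $x,x'\in\mathbb R^k$, and let $u\ge3$. If $\mathrm{TV}(f_{p,x},f_{p,x'})\le\sigma(p)e^{-u^2}$, then

$$
|p^\top x-p^\top x'|\le2\sqrt{V_{k,u}}\ \mathrm{TV}(f_{p,x},f_{p,x'}).
$$

Our algorithm applies to both settings. Let $\mathcal M\subseteq\mathbb R^n$ be the linear space of possible mean vectors $m(\mu)$. For $m\in\mathcal M$ with a unique best arm, define

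$$
H(w,m)=\inf_{m'}\sum_iw_i\frac{(m_i-m_i')^2}{2},\qquad T^*_L(\mu)^{-1}=\max_wH(w,m(\mu)).
$$

The infimum is over those $m'\in\mathcal M$ whose best arm is unique and differs from that of $m$. In the non-separator setting, $\mathcal M=\mathbb R^n$ and $T^*_L=T^*_{NS}$. In the separator setting, $T^*_L$ is the characteristic time of the unit-variance linear bandit with arms $\mathcal A_i$.

**Sampling Rule.** A short pilot phase fixes a weight vector $w$. By the end of stage $t$, arm $i$ has received $N_i(t)=\lceil w_it\rceil$ further pulls. Let $\hat P_{i,t}$ be the empirical law of their rewards.

**Stopping Rule.** Let $\mathcal S$ be the class of unions of at most $2k$ intervals. Define

$$
W_t(\mu')^2=\sum_i2N_i(t)\sup_{S\in\mathcal S}\Big|\hat P_{i,t}(S)-\int_Sf_i^{\mu'}\Big|^2,\qquad\beta_t=9k\sqrt n+\sqrt{\ln(2t^2/\delta)}.
$$

The confidence set at stage $t$ is $\mathcal C_t=\{\mu'\in\mathcal I:W_t(\mu')<\beta_t\}$.

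> **Algorithm 1: Blind Sample and Stop**
>
> **Input:** $\mathcal A$, $\delta$ and $\eta\in(0,1)$.
>
> 1. Pull each arm $\lceil\sqrt{\ln(1/\delta)}\rceil$ times. Let $\hat m$ be the orthogonal projection of the sample means onto $\mathcal M$.
> 2. Let $\hat w$ maximize $H(\cdot,\hat m)$, or be uniform if the best arm of $\hat m$ is tied. Set $w_i=(1-\eta)\hat w_i+\eta/n$.
> 3. Run stages $t=1,2,\dots$ until no two members of $\mathcal C_t$ have different best arms.
>
> **Output:** their common best arm, or any arm if $\mathcal C_t$ is empty.

**Lemma 3.3.** Algorithm 1 is $\delta$-correct.

**Theorem 3.4 (Context-Blind Upper Bound).** In either setting, for every $\mu\in\mathcal I$ and every $u\ge3$, Algorithm 1 satisfies

$$
\limsup_{\delta\to0}\frac{\mathbb E_\mu[\tau_\delta]}{\ln(1/\delta)}\le\max\Big\{\frac{V_{k,u}}{1-\eta}\,T^*_L(\mu),\ \frac{n\,e^{2u^2}}{2\eta\,\sigma(\mathcal A)^2}\Big\}.
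$$

For $\eta=1/2$ and $u^2=9+\ln k$, the bound is $O\big(\frac{k^2}{\ln k}T^*_L+nk^2\sigma(\mathcal A)^{-2}\big)$. If the entries of $\mathcal A$ are multiples of $1/N$, then $\sigma(\mathcal A)\ge1/N$, so the additive term is polynomial in $n$, $k$ and $N$.

## 4 The Exact Sub-Optimality of Ignoring the Context

The proofs for this section are in Appendix C.

### 4.1 Non-Separator Context

**Theorem 4.1 (Price of Ignoring the Context).**

1. For all $n$, $k$, $\mathcal A$ and $R$, we have $\rho_R(\mathcal A)\le\min\{1+R^2/4,\ V_k\}$.
2. As $k\to\infty$, uniformly in $n\ge2$ and $R\in(0,\infty]$,
$$
\sup_{\mathcal A}\rho_R(\mathcal A)=(1+o(1))\min\Big\{1+\frac{R^2}4,\ \frac{\pi^2k^2}{2\ln k}\Big\}.
$$
3. Fix $c\in(0,1]$. Every $\mathcal A$ with $a_{\min}\ge c/k$ satisfies $\rho_\infty(\mathcal A)\ge(c\pi^2/6-o(1))\,k^2/\ln k$.

Part 3 covers, for example, the matrices with $a_{\min}\ge1/(4k)$ that [SARK25] use in their synthetic non-separator experiments.

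For the next two results, let $0<\epsilon\le1/3$ and $p^\pm=\big(\frac{1\pm\epsilon}2,\frac{1\mp\epsilon}2\big)$.

**Proposition 4.2.** Let $\mathcal A=[p^+\,|\,p^+]$, so that $\sigma(\mathcal A)=\epsilon$. There are non-separator instances with arbitrarily small $T^*_{NS}$ on which every $\delta$-correct context-blind algorithm, for $\delta<1/2$, has $\mathbb E[\tau_\delta]\ge d_B(\delta,1-\delta)/(3\epsilon^2)$.

Thus the additive term in Theorem 3.4 cannot be removed, and its exponent in $\sigma(\mathcal A)$ cannot be improved.

### 4.2 Separator Context

With an observed separator context, the characteristic time is given by [SARK25]

$$
T^*_S(\mu)^{-1}=\max_w\min_{i\ne i^*}\frac{\Delta_i^2}{2\sum_j(\mathcal A_{j,i^*}-\mathcal A_{j,i})^2/(\mathcal Aw)_j}.
$$

Those authors compare $T^*_S$ with $T^*_L$ and set aside the extra noise caused by the hidden context. Theorem 3.4 shows that this noise costs a factor $O(k^2/\ln k)$ on hard instances, for arbitrary means. This order is optimal. In contrast, the loss relative to $T^*_S$ is unbounded even for two nearly equiprobable contexts.

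**Proposition 4.3.** Consider $\delta$-correct context-blind algorithms in the separator setting, with $n=2$ and $\delta<1/2$.

1. If $\mathcal A=[p^+\,|\,p^-]$, then $\mathbb E_\mu[\tau_\delta]\ge T^*_S(\mu)\,d_B(\delta,1-\delta)/(12\epsilon^2)$ for every $\mu\in\mathcal I$.
2. For each even $k\ge4$, there are a matrix $\mathcal A$ and instances with arbitrarily large $T^*_L$ on which $\mathbb E_\mu[\tau_\delta]\ge\frac{k^2}{C\ln k}\,T^*_L(\mu)\,d_B(\delta,1-\delta)$.

## 5 Conclusion

On hard instances, observing a $k$-valued non-separator context reduces the sample complexity by a factor of at most $(\pi^2/2+o(1))k^2/\ln k$, and this factor is attained.

Two questions remain open. For uniform context probabilities, we only place the leading constant between $\pi^2/6$ and $\pi^2/2$. Also, our stopping rule optimizes over mixture parameters, and we do not give a polynomial-time implementation.

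## References

- [ASEK26] A. M. Abouei, M. Shahverdikondori, E. Emamjomeh, N. Kiyavash. Best arm identification with unknown post-action context distribution. arXiv:2611.33024.
- [CC96] V. Castelli, T. Cover. The relative value of labeled and unlabeled samples in pattern recognition with an unknown mixing parameter. *IEEE Trans. Inf. Theory*, 1996.
- [DMPR21] S. Davies, A. Mazumdar, S. Pal, C. Rashtchian. Lower bounds on the total variation distance between mixtures of two Gaussians. arXiv:2109.01064.
- [GK16] A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.
- [HK18] P. Heinrich, J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.*, 2018.
- [HV96] J. Holt, J. Vaaler. The Beurling–Selberg extremal functions for a ball in Euclidean space. *Duke Math. J.*, 1996.
- [KCG16] E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
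- [Kel15] M. Kelly. A variation on Selberg's approximation problem. *Mathematika*, 2015.
- [KS63] J. Kiefer, J. Sacks. Asymptotically optimum sequential inference and design. *Ann. Math. Statist.*, 1963.
- [MWY24] Y. Ma, Y. Wu, P. Yang. On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.
- [RKB+21] Y. Russac, C. Katsimerou, D. Bohle, O. Cappé, A. Garivier, W. Koolen. A/B/n testing with control in the presence of subpopulations. *NeurIPS*, 2021.
- [SARK25] M. Shahverdikondori, A. M. Abouei, A. Rezaeimoghadam, N. Kiyavash. Pure exploration beyond reward feedback: the role of post-action context. arXiv:2502.03061.
- [WY20] Y. Wu, P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 2020.
- [Yat85] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.

# Appendix

## A Further Discussion on Related Work

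**Gaussian mixtures.** The value of labels was studied in [CC96] for known components and an unknown weight, which is the reverse of our situation. For bounded means, [HK18, WY20] recover the whole mixing distribution, with an exponent that deteriorates as $k$ grows. Total variation bounds for two components appear in [DMPR21]. Theorem 3.2 controls only the mean, but it is linear in the distance and uniform over all means.

The length scale $k/\sqrt{\ln k}$ also arises in approximation theory. Over a wide range of parameters, approximating every mixture whose means lie in $[-M,M]$ to accuracy $\epsilon$ takes $\Theta(M\sqrt{\ln(1/\epsilon)})$ components [MWY24]. The weights are free in that problem and prescribed in ours.

**Band-limited majorants.** The function $1-h$ in Lemma B.2 is a majorant of Beurling–Selberg type. Reproducing kernels were used for such problems in [HV96], and majorants with prescribed non-real zeros were studied in [Kel15]. We prove the version we need in full.

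**Other tools.** The sequence $q$ in Lemma B.1 is the usual discrete Stein kernel, multiplied by the weights. Algorithm 1 combines a pilot phase in the manner of [KS63], the allocation of [GK16], and the minimum-distance idea of [Yat85].

## B Proofs of Section 3

### B.1 Proof of Theorem 3.1

The Fisher information of $f_{p,x}$ in a direction $v\in\mathbb R^k$ is

$$
I(v)=\int\frac{\big(\sum_jp_jv_j\gamma'(y-x_j)\big)^2}{f_{p,x}(y)}\,dy .
$$

For $|t|\le1$, the first three $t$-derivatives of $\ln f_{p,x+tv}(y)$ are bounded by a polynomial in $|y|$. Taylor expansion therefore gives

$$
\mathrm{KL}(f_{p,x},f_{p,x+tv})=t^2I(v)/2+O(|t|^3).\tag{3}
$$

**Lemma B.1.** Let $Z\sim p$, where $\min_jp_j\ge a_{\min}$. Let $0<s\le s_0$ and $x_j=js$. There is a vector $v$ with $p^\top v=1$ and

$$
I(v)\le\frac{1+C/\sqrt\lambda}{1+s^2\,\mathrm{Var}(Z)}.
$$

*Proof.* **Step 1: writing $\gamma'$ as an approximate finite difference.** Note that $s\le2\pi/\sqrt\lambda\le2\pi$. By Poisson summation,

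$$
\theta(y):=s\sum_{j\in\mathbb Z}\gamma(y-js)=1+2\sum_{l\ge1}e^{-2\pi^2l^2/s^2}\cos(2\pi ly/s).
$$

The second expression gives $\theta\ge1/2$ for $s\le1$. The first gives $\theta\ge\gamma(\pi)$ for $1\le s\le2\pi$. Hence the $s$-periodic function $\omega=\theta'/\theta$ satisfies

$$
|\omega|\le Cs^{-1}e^{-2\pi^2/s^2}\le Cs.\tag{4}
$$

Put $Q=\gamma'-\omega\gamma$. Then $s\sum_{j\in\mathbb Z}Q(y-js)=\theta'-\omega\theta=0$, so we may define

$$
K(y)=s\sum_{j\ge0}Q(y-js)=-s\sum_{j\ge1}Q(y+js).
$$

This function satisfies $K(y)-K(y-s)=sQ(y)$.

Let $y\le0$. The sum $s\sum_{j\ge0}\gamma'(y-js)$ is a Riemann sum for $\int_{-\infty}^y\gamma'=\gamma(y)$. Its error is at most $s\int_{-\infty}^y|\gamma''|\le Cs(1+|y|)\gamma(y)$. Also,

$$
s\sum_{j\ge0}\gamma(y-js)\le s\gamma(y)+\int_{-\infty}^y\gamma\le C\gamma(y).
$$

For $y>0$, the same estimates apply to the second series for $K$. Together with (4), they give $|K(y)-\gamma(y)|\le Cs(1+|y|)\gamma(y)$ for all $y$. Consequently,

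$$
\int(K-\gamma)^2/\gamma\le Cs^2.\tag{5}
$$

**Step 2: the direction.** Let $\bar z=\mathbb EZ$, $\zeta^2=\mathrm{Var}(Z)$ and $V=1+s^2\zeta^2$. Define $q_j=\sum_{l\le j}p_l(\bar z-l)$. Then $q_0=q_k=0$, $|q_j|\le\zeta$, and

$$
\sum_{j=1}^kq_j=\mathbb E[(\bar z-Z)(k+1-Z)]=\zeta^2.
$$

Set $v_j=(1+s^2q_j/p_j)/V$, so that $p^\top v=1$. Write $f=f_{p,x}$ and $\|F\|^2=\int F^2/f$. Then $I(v)=\|\psi\|^2/V^2$, where

$$
\psi(y)=-\sum_j(p_j+s^2q_j)\gamma'(y-js).
$$

Summation by parts gives $s\sum_jq_jQ(y-js)=\sum_jp_j(\bar z-j)K(y-js)$. Using $\gamma'=Q+\omega\gamma$ and $\gamma'(y)=-y\gamma(y)$, we obtain

$$
\psi(y)=(y-s\bar z)f(y)+s\sum_jp_j(j-\bar z)(K-\gamma)(y-js)-s^2\omega(y)\sum_jq_j\gamma(y-js).\tag{6}
$$

**Step 3: the norm.** The first term of (6) has norm $\sqrt V$. For any function $F$ and coefficients $c_j$, pointwise Cauchy–Schwarz gives

$$
\Big\|\sum_jc_jF(\cdot-js)\Big\|^2\le\sum_j\frac{c_j^2}{p_j}\int\frac{F^2}{\gamma}.
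$$

By (5), the second term of (6) therefore has norm at most $Cs^2\zeta$. By (4), the third has norm at most

$$
Cs\zeta\sqrt{k/a_{\min}}\;e^{-2\pi^2/s^2}\le Cs\zeta\,e^{\lambda/2-(\lambda+\ln\lambda)/2}=Cs\zeta/\sqrt\lambda .
$$

Since $s\zeta\le\sqrt V$ and $s\le2\pi/\sqrt\lambda$, we get $\|\psi\|\le\sqrt V(1+C/\sqrt\lambda)$. Squaring and using $\lambda>1$ proves the lemma. ∎

*Proof of Theorem 3.1.* Set $\mu^\Delta_{j,i}=js+c_i$, with the shifts $c_i$ chosen so that $m_1=\Delta$, $m_2=0$ and $m_i=-1$ for $i\ge3$. Each column has range $(k-1)s<R$.

The term $i=2$ in (1) gives $T^*_{NS}\ge8/\Delta^2$. Taking $w_i=\Delta$ for $i\ge3$ and $w_1=w_2$ gives $T^*_{NS}\le(8+o(1))/\Delta^2$ as $\Delta\downarrow0$.

Let $v^{(1)}$ and $v^{(2)}$ be the directions that Lemma B.1 provides for $\mathcal A_1$ and $\mathcal A_2$. Put $t=\Delta/2+\Delta^2$. Form $\mu'$ from $\mu^\Delta$ by subtracting $tv^{(1)}$ from the first column and adding $tv^{(2)}$ to the second. Arm 2 is the unique best arm of $\mu'$, and $\mu'\in\mathcal I_R$ for small $\Delta$. By (3) and translation invariance,

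$$
\max_i\mathrm{KL}(f_i^{\mu^\Delta},f_i^{\mu'})\le(1+o(1))\,\frac{\Delta^2}{8}\cdot\frac{1+C/\sqrt\lambda}{1+s^2\nu^2}.
$$

Apply Proposition 2.2. For small $\Delta$, the $o(1)$ terms are absorbed by increasing $C$. ∎

### B.2 Proof of Theorem 3.2

We first construct a band-limited function with prescribed signs. Here $|E|$ denotes Lebesgue measure.

**Lemma B.2.** Let $E$ be a nonempty union of at most $k$ disjoint bounded intervals of positive length, and let $\Omega>0$. There is an entire function $h$ of exponential type at most $\Omega$, real on $\mathbb R$, such that:

- (a) $|h|\le1$ on $\mathbb R$, with $h\le0$ on $E$ and $h\ge0$ on $\mathbb R\setminus E$;
- (b) $\int_{\mathbb R}(1-h)\le2\pi k/\Omega+\pi|E|$;
- (c) $\int_E|h|\ge e^{-\pi}|E|-2\pi k/\Omega$.

*Proof.* Let the intervals have midpoints $c_j$ and half-lengths $r_j$. The points $z_j=c_j+\mathrm ir_j$ are distinct and lie in the upper half-plane.

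Consider the Paley–Wiener space of entire functions of type at most $\Omega/2$ that are square integrable on $\mathbb R$. Its reproducing kernel is

$$
\kappa_w(z)=\frac{\sin(\Omega(z-\bar w)/2)}{\pi(z-\bar w)}.
$$

Let $\Pi$ be the orthogonal projection onto the span of the $\kappa_{z_j}$. Let $(e_l)$ be an orthonormal basis of this span, which has at most $k$ elements. Define

$$
h_0(z)=1-\frac{2\pi}{\Omega}\sum_le_l(z)\overline{e_l(\bar z)}=1-\frac{2\pi}{\Omega}\langle\Pi\kappa_{\bar z},\kappa_z\rangle .
$$

This function is entire of type at most $\Omega$. For real $y$, we have $\|\Pi\kappa_y\|^2\le\|\kappa_y\|^2=\Omega/(2\pi)$. Hence

$$
0\le h_0\le1\ \text{ on }\mathbb R,\qquad\int(1-h_0)\le2\pi k/\Omega.
$$

Since $\Pi\kappa_{z_j}=\kappa_{z_j}$, we have $\langle\Pi\kappa_{\bar z_j},\kappa_{z_j}\rangle=\kappa_{\bar z_j}(z_j)=\Omega/(2\pi)$. So $h_0(z_j)=0$. As $h_0$ is real on $\mathbb R$, also $h_0(\bar z_j)=0$. Now set

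$$
h=h_0\prod_jb_j,\qquad b_j(z)=\frac{(z-c_j)^2-r_j^2}{(z-c_j)^2+r_j^2}.
$$

The poles of the product are simple and are cancelled by zeros of $h_0$. Moreover, $b_j\to1$ at infinity. Thus $h$ is entire of type at most $\Omega$.

On $\mathbb R$ we have $|b_j|\le1$. The factor $b_j$ is negative inside the $j$-th interval, zero at its endpoints and positive elsewhere. This proves (a).

For numbers $t_l\in[-1,1]$, we have $1-\prod_lt_l\le\sum_l(1-t_l)$. Since $\int(1-b_j)=2\pi r_j$ and $2\sum_jr_j=|E|$, part (b) follows.

For (c), use the elementary integrals

$$
\int_{\mathbb R}\ln|1-r^2/y^2|\,dy=0,\qquad\int_{\mathbb R}\ln(1+r^2/y^2)\,dy=2\pi r.
$$

They give $\int_E\ln|b_j|\ge\int_{\mathbb R}\ln|b_j|=-2\pi r_j$. By Jensen's inequality,

$$
\frac1{|E|}\int_E\prod_j|b_j|\ge\exp\Big(-\frac{2\pi\sum_jr_j}{|E|}\Big)=e^{-\pi}.
$$

Finally, $|h|\ge\prod_j|b_j|-(1-h_0)$, which proves (c). ∎

*Proof of Theorem 3.2.* Write $\sigma=\sigma(p)$ and $\mathrm{TV}=\mathrm{TV}(f_{p,x},f_{p,x'})$. By symmetry, we may assume that $\Delta:=p^\top x'-p^\top x>0$. Define the step function

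$$
D(y)=\sum_jp_j\big(\mathbb 1\{x_j\le y\}-\mathbb 1\{x'_j\le y\}\big).
$$

For every $C^1$ function $g$, we have $\sum_jp_j(g(x'_j)-g(x_j))=\int g'D$. In particular, $\int D=\Delta$.

Let $E=\{D>0\}$, which is nonempty. Each maximal interval of $E$ starts at an upward jump of $D$, and hence at some $x_j$. So there are at most $k$ such intervals. Each value of $D$ is a difference of subset sums of $p$, so $D\ge\sigma$ on $E$.

**Step 1: a test function for the mixing distributions.** Fix $\Omega>0$, take $h$ from Lemma B.2, and put $g(y)=\int_0^y(1-h)$. By (a), $hD=-|h||D|$. Therefore

$$
\sum_jp_j\big(g(x'_j)-g(x_j)\big)=\Delta+\int|h||D|\ \ge\ \Delta+\sigma\int_E|h|.\tag{7}
$$

**Step 2: deconvolution.** Bernstein's inequality states that an entire function of type at most $\Omega$ that is bounded by 1 on $\mathbb R$ has its $l$-th derivative bounded by $\Omega^l$ there. Thus $|g^{(l)}|\le\Omega^{l-1}$ on $\mathbb R$ for $l\ge2$. Define

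$$
\phi=\sum_{l\ge0}\frac{(-1)^l}{2^l\,l!}\,g^{(2l)},\qquad\text{so that}\qquad|\phi-g|\le\frac{e^{\Omega^2/2}}{\Omega}.
$$

For $\xi\sim\mathcal N(0,1)$, Taylor expansion and dominated convergence give

$$
\mathbb E\,g^{(2l)}(y+\xi)=\sum_{r\ge0}\frac{g^{(2l+2r)}(y)}{2^rr!}.
$$

The resulting double series for $\mathbb E\,\phi(y+\xi)$ converges absolutely. By the binomial theorem, its terms with $l+r=N$ cancel for each $N\ge1$. Hence $\mathbb E\,\phi(y+\xi)=g(y)$.

The left side of (7) therefore equals $\int\phi\,(f_{p,x'}-f_{p,x})$, which is at most $(\sup\phi-\inf\phi)\,\mathrm{TV}$. The function $g$ is nondecreasing, and (b) bounds its total increase. Using (c) on the right side of (7), we conclude that for every $\Omega>0$,

$$
\Delta+\sigma\Big(e^{-\pi}|E|-\frac{2\pi k}{\Omega}\Big)_+\le\Big(\frac{2\pi k+2e^{\Omega^2/2}}{\Omega}+\pi|E|\Big)\mathrm{TV}.\tag{8}
$$

**Step 3: two choices of $\Omega$.** First take $\Omega=u$, drop $\Delta$, and use $\mathrm{TV}\le\sigma e^{-u^2}$ with $u\ge3$. This gives

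$$
(e^{-\pi}-\pi e^{-9})\,|E|\le\frac{2\pi k(1+e^{-9})+2e^{-9/2}}{u}\le\frac{7k}{u}.
$$

Since $e^{-\pi}-\pi e^{-9}>1/24$, we obtain $\pi|E|\le600k/u$. Now apply (8) with the $\Omega$ that attains $V_k$, and drop the second term on the left. The result is

$$
\Delta\le\big(2\sqrt{V_k}+600k/u\big)\,\mathrm{TV}=2\sqrt{V_{k,u}}\;\mathrm{TV}.\qquad∎
$$

### B.3 Proof of Lemma 3.3

Condition on the pilot phase, so that the counts $N_i(t)$ are deterministic. Write $W_t(\mu)^2=\sum_iU_i^2$, where $U_i\ge0$ is the contribution of arm $i$. The $U_i$ are independent.

The supremum over $\mathcal S$ is at most $4k$ times the Kolmogorov distance. By the Dvoretzky–Kiefer–Wolfowitz–Massart inequality, this distance exceeds $x$ with probability at most $2e^{-2N_i(t)x^2}$. Integrating gives $\mathbb EU_i\le4k\sqrt\pi\le8k$.

Changing one reward changes the supremum by at most $1/N_i(t)$. McDiarmid's inequality then gives

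$$
P(U_i>8k+x)\le e^{-x^2}\qquad(x\ge0).\tag{9}
$$

Thus $2\sum_i(U_i-8k)_+^2$ is stochastically dominated by a $\chi^2_{2n}$ variable. The square root of the latter exceeds $\sqrt{2n}+y$ with probability at most $e^{-y^2/2}$. With $c=9k\sqrt n>(8k+1)\sqrt n$, the triangle inequality gives

$$
P\big(W_t(\mu)\ge c+x\big)\le e^{-x^2}.\tag{10}
$$

Hence $P(\exists t:\mu\notin\mathcal C_t)\le\sum_t\delta/(2t^2)<\delta$. If $\mu\in\mathcal C_t$ when the algorithm stops, the output is $i^*(\mu)$. ∎

### B.4 Proof of Theorem 3.4

Let $m=m(\mu)$, $\ell=\ln(1/\delta)$ and

$$
G(w)=\inf_{\mu'\in\mathrm{Alt}(\mu)}\sum_i2w_i\,\mathrm{TV}(f_i^\mu,f_i^{\mu'})^2.
$$

For a given alternative, either some arm has total variation distance above $\sigma(\mathcal A)e^{-u^2}$, or Theorem 3.2 applies to every arm. Since $w_i\ge\eta/n$, it follows that

$$
G(w)\ge\min\Big\{\frac{H(w,m)}{V_{k,u}},\ \frac{2\eta\,\sigma(\mathcal A)^2}{n\,e^{2u^2}}\Big\}.\tag{11}
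$$

Moreover, $H(w,m)\ge\eta H(\mathbf 1/n,m)>0$. So the right side of (11) is at least some $G_0>0$ that depends on neither $\delta$ nor the pilot phase.

**The main phase.** The function $(f_i^\mu-f_i^{\mu'})/\gamma$ is a linear combination of at most $2k$ real exponentials. It either vanishes identically or has at most $2k-1$ real zeros. Hence $\{f_i^\mu>f_i^{\mu'}\}\in\mathcal S$, and the total variation distance is attained on $\mathcal S$.

Let $T$ be the final stage. If $T>t$, then $\mathcal C_t$ contains some $\mu'\in\mathrm{Alt}(\mu)$. The triangle inequality then gives

$$
\sqrt{tG(w)}\le W_t(\mu)+W_t(\mu')\le W_t(\mu)+c+\sqrt\ell+\sqrt{\ln(2t^2)}.
$$

Fix $\alpha\in(0,1)$. Choose $t_0$ such that $2c+\sqrt{\ln(2t^2)}\le\frac\alpha2\sqrt{tG_0}$ for all $t\ge t_0$. For $t\ge\max\{t_0,\ \ell/((1-\alpha)^2G(w))\}$, the event $T>t$ implies $W_t(\mu)\ge c+\frac\alpha2\sqrt{tG_0}$. By (10), this has conditional probability at most $e^{-\alpha^2tG_0/4}$. Summing over $t$ yields

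$$
\mathbb E[T\mid w]\le\frac{\ell}{(1-\alpha)^2G(w)}+O(1),\tag{12}
$$

where the $O(1)$ term is uniform in $w$ and $\delta$.

**The pilot phase.** As $\delta\to0$, we have $\hat m\to m$ in probability. Suppose that $\hat m$ and $m$ have the same unique best arm. Then, for every $w'$, the numbers $\sqrt{H(w',\hat m)}$ and $\sqrt{H(w',m)}$ are weighted distances to the same set. They differ by at most $\|\hat m-m\|_\infty$. Hence $H(\hat w,m)\to1/T^*_L(\mu)$ in probability.

Finally, $H(w,m)\ge(1-\eta)H(\hat w,m)$ and $\tau_\delta\le n\lceil\sqrt\ell\rceil+T+n$. Combine (11) and (12), use bounded convergence (recall that $G(w)\ge G_0$), and let $\alpha\to0$. ∎

## C Proofs of Section 4

### C.1 Proof of Theorem 4.1

**Part 1.** Theorem 3.4 gives $\rho_R(\mathcal A)\le V_{k,u}/(1-\eta)$ for all $u\ge3$ and $\eta\in(0,1)$. Letting $u\to\infty$ and $\eta\to0$ gives $\rho_R(\mathcal A)\le V_k$.

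The other bound is that of [SARK25], and we verify it for completeness. On $\mathcal I_R$, Hoeffding's lemma shows that the rewards are sub-Gaussian with variance proxy $1+R^2/4$. Let $\bar Y_{i,t}$ be the mean of $\hat P_{i,t}$, and run Algorithm 1 with

$$
W_t(\mu')^2=\sum_i\frac{N_i(t)\,\big(\bar Y_{i,t}-m_i(\mu')\big)^2}{2(1+R^2/4)}.
$$

Now $P(U_i>x)\le2e^{-x^2}$, so (9) still holds. The proofs in B.3 and B.4 then apply with $G(w)=H(w,m)/(1+R^2/4)$. Letting $\eta\to0$ gives $\rho_R(\mathcal A)\le1+R^2/4$.

**Part 2.** The upper bound follows from Part 1 and (2). For the lower bound, recall that $T^*_{NS}(\mu^\Delta)\to\infty$ and that $d_B(\delta,1-\delta)\sim\ln(1/\delta)$. Theorem 3.1 thus gives

$$
\rho_R(\mathcal A)\ge\frac{1+\min\{s_0^2,\ R^2/k^2\}\,\nu^2}{1+C/\sqrt{\ln k}}.\tag{13}
$$

For $k\ge3$, let every column of $\mathcal A$ be the following mixture: uniform on $[k]$ with probability $1/\ln k$, and uniform on $\{1,k\}$ otherwise. Then $\lambda=\ln(k^2\ln k)$, so

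$$
s_0^2=\frac{2\pi^2+o(1)}{\ln k},\qquad\nu^2\ge\Big(1-\frac1{\ln k}\Big)\frac{(k-1)^2}{4}.
$$

Substituting into (13) proves the claim. None of the error terms depends on $n$ or $R$.

**Part 3.** If $a_{\min}\ge c/k$, then $2\ln k\le\lambda\le\ln(k^2/c)$, so again $s_0^2=(2\pi^2+o(1))/\ln k$. Also,

$$
\nu^2\ge\frac ck\,\min_{z\in\mathbb R}\sum_{j=1}^k(j-z)^2=\frac{c(k^2-1)}{12}.
$$

Substitute into (13) with $R=\infty$. ∎

### C.2 Proof of Proposition 4.2

Take the columns $\mu_1=(b,-b)$ and $\mu_2=(0,0)$, with $b>0$. The gap is $\epsilon b$, so $T^*_{NS}=8/(\epsilon b)^2$, which tends to zero as $b\to\infty$.

Swapping the two entries of $\mu_1$ makes arm 2 the best arm. It changes the reward law of arm 1 from $f_{p^+,\mu_1}$ to $f_{p^-,\mu_1}$. By data processing, the divergence between these laws is at most

$$
\mathrm{KL}(p^+,p^-)=\epsilon\ln\frac{1+\epsilon}{1-\epsilon}\le3\epsilon^2.
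$$

Apply Proposition 2.2. ∎

### C.3 Proof of Proposition 4.3

In this proof we write $\mu$ as a vector in $\mathbb R^k$.

**Part 1.** Let $b=|\mu_1-\mu_2|$, so that the gap is $\epsilon b$. The optimal context frequencies are $(1/2,1/2)$, which gives $T^*_S=8/b^2$.

Swapping $\mu_1$ and $\mu_2$ changes the best arm. Let $\gamma_j=\gamma(\cdot-\mu_j)$. The swap changes the density of each arm by $\pm\epsilon(\gamma_1-\gamma_2)$, and all the densities involved are at least $(\gamma_1+\gamma_2)/3$. Bounding KL by the $\chi^2$-divergence, we get for each arm

$$
\mathrm{KL}\le3\epsilon^2\int\frac{(\gamma_1-\gamma_2)^2}{\gamma_1+\gamma_2}\le6\epsilon^2\int(\sqrt{\gamma_1}-\sqrt{\gamma_2})^2=12\epsilon^2\big(1-e^{-b^2/8}\big)\le\frac{12\epsilon^2}{T^*_S}.
$$

Apply Proposition 2.2.

**Part 2.** Apply Lemma B.1 to the uniform vector $p$ on $k/2$ points, with the corresponding value $s=s_0$. This gives $x$ and $v$ with $p^\top v=1$ and $I(v)\le C\ln k/k^2$. Set

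$$
\mathcal A_1=\big(\tfrac34p,\ \tfrac14p\big),\qquad\mathcal A_2=\big(\tfrac14p,\ \tfrac34p\big),\qquad\mu=(x+\Delta\mathbf 1,\ x).
$$

The gap is $\Delta/2$ and $\mathcal M=\mathbb R^2$, so $T^*_L=32/\Delta^2$.

With $t=\Delta/2+\Delta^2$, the instance $\mu'=(x+\Delta\mathbf 1-tv,\ x+tv)$ has arm 2 as its best arm. By joint convexity of KL and (3), the divergence of each arm is at most $\Delta^2I(v)/8+O(\Delta^3)$. Proposition 2.2 now gives the claim for all small $\Delta$. ∎
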